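# Existence of Universally Fair Classifiers under Constraints: Nested versus Crossing Protected Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier is universally fair, in the sense of Cooper and Bousdira, if no prime-implicant explanation of any of its decisions mentions a protected feature. Constraints between features can leave the constant classifiers as the only ones with this property. We ask when this happens and how hard it is to tell.

For boolean unprotected features, the answer is a dichotomy. If the protected groups are nested, as they are when only one feature is protected, we give an exact criterion that can be tested with polynomially many SAT calls. In particular, a non-constant universally fair classifier exists whenever every group contains at least two instances. If the groups can cross, which two protected bits already allow, existence is NEXP-complete, even for constraints of arity three. Such constraints can also admit exactly one non-constant universally fair classifier, up to the names of the classes, and force it to decide an EXP-complete language.

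## 1 Introduction

One way to judge an automated decision is to examine the reasons that can be given for it. Darwiche and Hirth [5] showed that, when features are independent, a classifier depends on a protected feature exactly when some decision has a minimal sufficient reason containing one. Ignatiev et al. [7] studied the corresponding requirement, Fairness Through Unawareness (FTU), by logical methods. In that setting fair classifiers are easy to come by, since any function of the unprotected features is one.

Constraints between features change what counts as a reason [6, 11] and can turn unprotected features into proxies for protected ones [10]. Cooper and Amgoud [3] defined prime-implicant explanations under constraints by comparing the sets of instances that explanations cover. Cooper and Bousdira [4] then called a classifier *universally fair* if all such explanations avoid the protected features. They proved that a given classifier can be tested in $\Pi_3^P$, and that the notion coincides with FTU if no constraint links protected to unprotected features. They also gave one feature space with no non-trivial universally fair classifier and another with such a classifier [4, Examples 10 and 11].

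We study a question that comes before testing or training: *given only the constraints, is there any non-constant universally fair classifier?* To our knowledge, neither a general criterion nor the complexity of this question was known. Two examples show what is involved.

**Example 1.** Each athlete enters one race: the women's sprint ($w_1$), the women's marathon ($w_2$), the men's sprint ($m_1$) or the men's marathon ($m_2$). The feature $f$ (female) is protected, and the constraints are $w_1+w_2=f$ and $m_1+m_2=1-f$. The classifier $w_1$ is not universally fair, since $f=1\wedge w_2=0$ is a prime-implicant explanation of its positive decision. The other three features fail in the same way. Yet $w_1\vee m_1$ is universally fair: its only explanations are $w_2=m_2=0$ and $w_1=m_1=0$.

**Example 2.** A support scheme is open to people who are pregnant ($p$) or disabled ($q$), and both features are protected. A pregnant applicant chooses one of two kinds of check-up ($a^0,a^1$). A disabled applicant chooses one of two kinds of transport ($b^0,b^1$). The constraints are $p\vee q$, $a^0+a^1=p$ and $b^0+b^1=q$. Every applicant has a choice to make, but we will see that only constant classifiers are universally fair.

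The difference is that the sets $p=1$ and $q=1$ in Example 2 *cross*: they overlap and neither contains the other. Our main result (Theorem 3) is that crossing is exactly what makes the question intractable. Without it, there is an explicit criterion, and a single conjunction of literals suffices whenever any classifier does. With it, the problem is NEXP-complete.

Section 2 fixes notation and Section 3 restates universal fairness in terms of sets of instances. Sections 4 and 5 treat nested and crossing groups respectively. Section 6 derives the dichotomy and examines its hypotheses. Sections 7 and 8 contain a discussion and our conclusions.

## 2 Preliminaries

The features have finite domains and are partitioned into protected features $\mathcal P$ and unprotected features $\mathcal N$. We write $X=\mathbb F[\mathcal C]$ for the set of instances satisfying the constraints $\mathcal C$. We assume that $X\neq\emptyset$ and that membership in $X$ can be tested in polynomial time. A classifier is any function $\kappa:X\to\mathcal K$, where $|\mathcal K|\ge2$.

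The *coverage* of a partial assignment is the set of instances of $X$ that extend it. The restriction of an instance $x$ to a set $S$ of features is written $x_S$.

**Definition 1** ([3, 4]). A set $S$ of features is a *weak AXp* at $x\in X$ if $\kappa$ is constant on the coverage of $x_S$. An *AXp* is a subset-minimal weak AXp. A *PI-explanation* is an AXp whose coverage is not strictly contained in that of another AXp at $x$. The classifier is *universally fair* if every PI-explanation at every $x\in X$ is a subset of $\mathcal N$.

Existential fairness [4] asks for only one such PI-explanation at each instance. For this notion, and for FTU, our question is trivial when the unprotected features are boolean: any non-constant one can serve as the classifier.

A *group* is a non-empty set consisting of all instances with a given value of $x_{\mathcal P}$.

**Definition 2.** Let $\Pi$ be a set of assignments to $\mathcal P$. A *crossing* consists of $\alpha,\mu,\beta\in\Pi$ and $p,q\in\mathcal P$ such that
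$$\alpha_p=\mu_p\ne\beta_p\qquad\text{and}\qquad\beta_q=\mu_q\ne\alpha_q .$$
If there is no crossing, $\Pi$ is *nested*. The groups of $X$ are nested if $\{x_{\mathcal P}:x\in X\}$ is nested.

With a single protected feature, of any domain size, $\Pi$ is always nested. If all protected features are boolean, then any three distinct tuples form a crossing in some order, so $\Pi$ is nested iff $|\Pi|\le2$.

## 3 Universal Fairness in Terms of Regions

A *region* is a non-empty coverage. It is *protected* if it is the coverage of an assignment to protected features only, and *unprotected* if it is the coverage of an assignment to unprotected features only. Thus $X$ is both. A region is *proper* if it differs from $X$.

Given $\kappa$, a region is *uniform* if $\kappa$ is constant on it, and *prime* if it is maximal among uniform regions. The next notion depends on the constraints alone.

**Definition 3.** A region $E$ is *tainted* if $E=A\cap Q$ for some unprotected region $A\ne E$ and some protected region $Q$.

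In particular, every tainted region lies in a proper protected region.

**Proposition 1.** *A classifier is universally fair iff none of its prime regions is tainted.*

*Proof.* Every uniform region containing $x$ is the coverage of a weak AXp at $x$, and so lies in the coverage of an AXp at $x$. Hence the PI-explanations are exactly the AXps with prime coverage.

Let $S\not\subseteq\mathcal N$ be a PI-explanation at $x$, with coverage $E$. Then $E=A\cap Q$, where $A$ and $Q$ are the coverages of $x_{S\cap\mathcal N}$ and $x_{S\cap\mathcal P}$. By minimality of $S$, the region $A$ is not uniform. So $A\neq E$ and $E$ is tainted.

Conversely, let $E=A\cap Q$ be prime and tainted, and take $x\in E$. The features assigned in defining $A$ and $Q$ form a weak AXp at $x$. Let $T$ be an AXp contained in it. The coverage of $T$ contains $E$, hence equals $E$, so $T$ is a PI-explanation. If $T\subseteq\mathcal N$, its coverage would contain $A\supsetneq E$. Thus $T$ contains a protected feature. ∎

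Suppose now that every unprotected feature has $0$ in its domain. For $I\subseteq\mathcal N$, let
$$O_I=\{x\in X: x_i=0\text{ for all } i\in I\}.$$
The *shadow* of a region $E$ is $O_I$, where $I$ is the set of all unprotected features that vanish on $E$. It is the smallest set of this form that contains $E$.

We call $X$ *normal* if every region has the form $O_I\cap Q$ with $Q$ a protected region. This form is preserved by non-empty intersections, so it suffices to check it for the coverage of each unprotected literal $x_i=v$ with $v\ne0$.

**Proposition 2.** *Let $X$ be normal and $\kappa$ universally fair. Then every prime region has the form $O_I$. Consequently, $\kappa$ is constant on the shadow of every uniform region, and in particular on the shadow of every single instance.*

*Proof.* A prime region $O_I\cap Q$ is not tainted, so it equals $O_I$. Every uniform region lies in a prime region $O_I$, which then also contains its shadow. ∎

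The space of Example 2 is normal, because $a^e=1$ is equivalent to $p=1\wedge a^{1-e}=0$, and similarly for $b^e$. The shadow of an applicant with check-up $e$ and transport $e'$ contains the applicant who has only check-up $e$ and the applicant who has only transport $e'$. This holds for all $e$ and $e'$, so a universally fair classifier is constant.

## 4 Fair Classifiers when Protected Groups are Nested

In this section the unprotected features are boolean and the groups are nested. Constant unprotected features do not affect regions, so we delete them. If none remains, $X$ is the only unprotected region and only constant classifiers are universally fair. We therefore assume $\mathcal N\ne\emptyset$.

### 4.1 An exact criterion

Since there is no crossing, the coverages of any two protected literals are disjoint or comparable. Hence every proper protected region is the coverage of a single literal, and any two protected regions are disjoint or comparable. If there are at least two groups, the maximal proper protected regions thus partition $X$ into sets $X_1,\dots,X_k$ with $k\ge2$. We call these sets *sectors*.

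Let $Y_i=\{x\in X:x_i=1\}$. Call $i\in\mathcal N$ *usable* if the classifier $x\mapsto x_i$ is universally fair. By Proposition 1, this means that neither $Y_i$ nor $X\setminus Y_i$ is tainted. A usable feature answers our question at once. If there is none, we can exchange $0$ and $1$ in some features so that every $Y_i$ is tainted.

**Proposition 3.** *Suppose that $Y_i$ is tainted and that every $Y_j\supsetneq Y_i$ has the form $O_I\cap Q$ with $Q$ protected. Then $Y_i$ also has this form. In particular, if every $Y_i$ is tainted, then $X$ is normal.*

*Proof.* Write $Y_i=A\cap Q$ with $A\supsetneq Y_i$ unprotected. Each literal $x_j=1$ used to define $A$ satisfies $Y_j\supseteq A\supsetneq Y_i$. Substituting the assumed expressions for these $Y_j$ gives the first claim. The second follows by downward induction on $|Y_i|$. ∎

A sector is *rigid* if one of its instances has value $0$ on every unprotected feature that is not identically $1$ on the sector. A rigid sector has *weight* $1$, and every other sector has weight $2$.

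**Theorem 1.** *Suppose that every $Y_i$ is tainted. The following are equivalent:*

1. *there is a non-constant universally fair classifier;*
2. *no instance vanishes on all of $\mathcal N$, and the sectors have total weight at least $4$;*
3. *there is a universally fair classifier with exactly two classes, both of which are unprotected regions.*

*These conditions hold whenever every group contains at least two instances.*

*Proof.* The space is normal by Proposition 3. Each $Y_i$ lies in a proper protected region, so sectors exist and each $Y_i$ lies in exactly one. Let $\mathcal N_v=\{i:Y_i\subseteq X_v\}$. The features of $\mathcal N_v$ vanish outside $X_v$.

$1\Rightarrow2$. Let $\kappa$ be non-constant and universally fair. An instance vanishing on $\mathcal N$ would lie in every shadow, making $\kappa$ constant by Proposition 2. Similarly, $\kappa$ is constant on each rigid sector, since the instance witnessing rigidity lies in the shadow of every instance of that sector.

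Suppose that a non-empty class lies in a single sector $X_v$. It contains a prime region $O_I$, and $O_I=O_{I\cap\mathcal N_v}\cap X_v$. The region $O_{I\cap\mathcal N_v}$ contains all the other sectors, so $O_I$ is tainted, a contradiction.

Each of two non-empty classes therefore meets at least two sectors. Of these four or more incidences, a rigid sector accounts for at most one and any other sector for at most two.

$2\Rightarrow3$. Call a non-empty subset of a sector a *piece* if it is a union of sets $Y_i$. Every sector is a piece, because no instance vanishes on $\mathcal N$.

We claim that a non-rigid sector $X_v$ can be partitioned into two pieces. Let $\mathcal N'=\{i\in\mathcal N_v:Y_i\ne X_v\}$. Since $X_v$ is not rigid, the sets $Y_i$ with $i\in\mathcal N'$ cover it. By normality, write each of them as $Y_i=O_{I_i}\cap Q_i$. We may take $Q_i\subseteq X_v$, and then $I_i\subseteq\mathcal N_v$. There are two cases.

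- If $Q_i=X_v$ for some $i\in\mathcal N'$, then $X_v\setminus Y_i=\bigcup_{j\in I_i}Y_j$. So $Y_i$ and $X_v\setminus Y_i$ are pieces.
- Otherwise, let $H$ be maximal among the $Q_i$, $i\in\mathcal N'$, so that $H\subsetneq X_v$. By nestedness, each $Q_i$ is inside $H$ or disjoint from it, and hence so is each $Y_i$ with $i\in\mathcal N'$. These sets cover $X_v$, so $H$ and $X_v\setminus H$ are pieces.

Splitting every non-rigid sector partitions $X$ into at least four pieces. List them sector by sector and assign them alternately to two classes. Each class is the complement of a union of sets $Y_i$, so it is a region $O_I$. The two classes are therefore the only prime regions. Each contains pieces from two different sectors, so neither is tainted, and Proposition 1 applies.

$3\Rightarrow1$ is immediate.

Finally, suppose that every group has at least two instances. If $x$ witnessed the rigidity of a sector, take $y\ne x$ in the same group. Then $x$ is in the shadow of $y$, and $x_i=0$, $y_i=1$ for some $i\in\mathcal N$. But $Y_i=O_I\cap Q$ contains $y$, so it also contains $x$, a contradiction. Thus no sector is rigid. In particular no instance vanishes on $\mathcal N$, and the total weight is $2k\ge4$. ∎

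Example 1 has two sectors of weight $2$, and the construction yields $w_1\vee m_1$ for a suitable ordering of the pieces.

### 4.2 Finding a fair classifier

An *extension query* asks whether a given partial assignment has non-empty coverage. Although Definition 3 quantifies over all regions, a polynomial number of such queries is enough.

**Proposition 4.** *In polynomial time with extension queries, one can decide whether a non-constant universally fair classifier exists, and if so find one whose two classes are unprotected regions.*

*Proof.* Extension queries determine which literals hold throughout a given region. They therefore let us test inclusion between regions, detect constant features and compute the sectors.

If, for some $i$, neither $Y_i$ nor its complement lies in a proper protected region, then $i$ is usable. Otherwise, exchange values so that every $Y_i$ lies in a sector, and define $\mathcal N_v$ as above.

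Let $I_i$ be the set of unprotected features vanishing on $Y_i$, and let $Q_i$ be the smallest protected region containing $Y_i$. Call $i$ *regular* if $Y_i=O_{I_i}\cap Q_i$. This can be tested, and it holds iff $Y_i$ has the form $O_I\cap Q$ for some $I$ and some protected $Q$.

If some feature is not regular, choose one for which $Y_i$ is maximal. By Proposition 3, $Y_i$ is not tainted. If its complement were tainted, both sets would lie in sectors. Then $Y_i$ would itself be a sector, and $i$ would be regular. So $i$ is usable.

If all features are regular, then $Y_i=O_{I_i\cap\mathcal N_v}\cap Q_i$ for $i\in\mathcal N_v$. As $O_{I_i\cap\mathcal N_v}$ contains the other sectors, every $Y_i$ is tainted and Theorem 1 applies. Its condition 2 takes one further query, plus one per sector. The construction in its proof needs only the sets $I_i\cap\mathcal N_v$, the regions $Q_i$ and inclusion tests. ∎

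## 5 Fair Classifiers when Protected Groups Cross

Fix a crossing $\alpha,\mu,\beta,p,q$. We show that three groups suffice to encode the solutions of a dependency quantified boolean formula as fair classifiers. The encoding passes through a colouring problem.

### 5.1 From colourings to classifiers

Let $U\subseteq\{0,1\}^d$, with $d\ge1$. A *box* is the empty set or the intersection of $U$ with a subcube. The *hull* of a subset of $U$ is the smallest box containing it. Let $Z_1,\dots,Z_t\subseteq U$, where $t\ge3$. The sets $Z_1,Z_2,Z_3$ are non-empty and are called *anchors*.

**Definition 4.** A colouring $\chi:U\to\mathcal K$ is *admissible* if:

- **(A1)** it is constant on each anchor;
- **(A2)** for every box $B$ and every $j\in\{1,\dots,t\}$, if $\chi$ is constant on $B\cap Z_j$, then it is constant on the hull of $B\cap Z_j$;
- **(A3)** every colour it uses appears on an anchor.

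Put $Z_0=U$. We build a feature space $X$ whose instances are pairs, with $*$ marking an absent component. Its three groups, with protected values $\alpha$, $\mu$ and $\beta$, are
$$X_\alpha=\{(u,*):u\in U\},\qquad X_\mu=\{(u,j):0\le j\le t,\ u\in Z_j\},\qquad X_\beta=\{(*,1),(*,2),(*,3)\}.$$
The unprotected features are boolean and come in pairs, as in Example 2 (the standard dual-rail encoding).

- For $1\le i\le d$ and $e\in\{0,1\}$, we have $a_i^e=1$ iff the first component is some $u\in U$ with $u_i=e$.
- For each $J$ among $\{1\},\dots,\{t\},\{1,2\}$, we have $b_J^1=1$ iff the second component is in $J$, and $b_J^0=1$ iff it is in $\{0,\dots,t\}\setminus J$.

The pair indexed by $\{1,2\}$ serves only to keep the arity of the constraints down to three.

Every protected region is a union of groups. Because of the crossing, $X_\alpha\cup X_\mu$, $X_\mu\cup X_\beta$ and $X_\mu$ are all protected regions. The space is normal, since
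$$\{a_i^e=1\}=\{a_i^{1-e}=0\}\cap(X_\alpha\cup X_\mu),\qquad \{b_J^e=1\}=\{b_J^{1-e}=0\}\cap(X_\mu\cup X_\beta).$$

Call $D\subseteq\{0,\dots,t\}$ an *index set* if $0\in D$, or $|D|\le1$, or $D=\{1,2\}$. These are exactly the intersections of sets $J$ and their complements. Hence the sets $O_I$ are exactly the sets
$$[B,D]=\{(u,j)\in X:\ u\in B\cup\{*\},\ j\in D\cup\{*\}\},$$
with $B$ a box and $D$ an index set.

The shadow of a region $E$ is $[B,D]$, where $B$ is the hull of the first components occurring in $E$ and $D$ is the smallest index set containing its second components, ignoring $*$ in both cases. Every non-zero member of this $D$ occurs as a second component in $E$, because adding $0$ turns any set into an index set.

**Proposition 5.**

*(a) If $\kappa$ is universally fair, then $\chi(u)=\kappa(u,*)$ is admissible, and $\kappa$ is given by*
$$\kappa(u,*)=\kappa(u,j)=\chi(u),\qquad \kappa(*,j)=\text{the colour of }Z_j. \tag{1}$$

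*(b) If $\chi$ is admissible and gives different colours to $Z_1$ and $Z_2$, then (1) defines a universally fair classifier.*

*Proof.* (a) The shadow of $(u,j)\in X_\mu$ contains $(u,*)$, and it also contains $(*,j)$ when $j\in\{1,2,3\}$. Proposition 2 gives (A1) and (1).

If $\chi$ is constant on a non-empty set $B\cap Z_j$, then $[B,\{j\}]\cap X_\mu=(B\cap Z_j)\times\{j\}$ is a uniform region. Its shadow contains $(u,*)$ for every $u$ in the hull of $B\cap Z_j$. This gives (A2).

For (A3), suppose that $c=\chi(u)$ appears on no anchor. Let $E$ be a prime region containing $(u,*)$. By Proposition 2 it has the form $[B,D]$. Then $\chi=c$ on $B$, and $D\cap\{1,2,3\}=\emptyset$. By (1), $[B,D\cup\{0\}]$ is uniform, so by maximality we may assume $0\in D$.

Since $B\cap Z_1=\emptyset$, the unprotected region $[B,D\cup\{1\}]$ equals $E\cup\{(*,1)\}$. Its intersection with $X_\alpha\cup X_\mu$ is $E$. Thus $E$ is tainted, contradicting Proposition 1.

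(b) Let $E$ be a prime region, of colour $c$, with shadow $[B,D]$. By normality and minimality of the shadow, $E=[B,D]\cap Q$ for some protected region $Q$. Each $j\in D\cap\{1,2,3\}$ occurs in $E$, so $Z_j$ has colour $c$. In particular $D\ne\{1,2\}$.

We show that $\chi=c$ on $B$, in four cases.

- If $X_\alpha\subseteq Q$, then $(u,*)\in E$ for all $u\in B$.
- If $Q=X_\beta$, then $B=\emptyset$.
- If $X_\mu\subseteq Q$ and $0\in D$, then $(u,0)\in E$ for all $u\in B$.
- Otherwise $Q$ contains $X_\mu$ and is disjoint from $X_\alpha$, and $D=\{j\}$ for some $j\ge1$. The first components occurring in $E$ form the set $B\cap Z_j$. So $B$ is the hull of this set, and (A2) applies.

Let $B'=B$ if $B\ne\emptyset$, and otherwise let $B'$ be a single point of colour $c$. Let $D'$ be $\{0,\dots,t\}$ minus the indices of the anchors whose colour is not $c$. Then $[B',D']$ is uniform and contains $E$, so it equals $E$.

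This region contains $(u,*)$ and $(u,0)$ for $u\in B'$, and it meets $X_\beta$ by (A3). It therefore lies in no proper protected region and is not tainted. Proposition 1 completes the proof. ∎

### 5.2 From formulas to colourings

A *dependency quantified boolean formula* (DQBF) has the form
$$\Phi=\forall z_1\dots z_n\ \exists y_1(\Delta_1)\dots\exists y_m(\Delta_m)\ \phi,$$
where $\phi$ is in CNF and $\Delta_k\subseteq\{1,\dots,n\}$. A *solution* is a tuple $f$ of functions $f_k:\{0,1\}^n\to\{0,1\}$ such that $f_k$ depends only on the coordinates in $\Delta_k$ and $\phi(z,f(z))$ holds for all $z$. Deciding whether a solution exists is NEXP-complete [9]; see also [2]. Requiring CNF loses nothing, since Tseitin variables may depend on all of $z$.

Delete the clauses that contain a complementary pair of universal literals, and add the clauses $y_k\vee\bar y_k$. For a clause $\gamma$, let $S_\gamma$ be the set of negations of its existential literals.

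Let $L$ consist of the $2m$ existential literals and two symbols $\bot,\bot'$, both regarded as false. Take $U$ to be the full cube $\{0,1\}^n\times2^L$, with points $(z,S)$. For a solution $f$, define
$$\chi_f(z,S)=\begin{cases}1&\text{if every member of $S$ is true under $f(z)$,}\\0&\text{otherwise.}\end{cases}$$

The anchors are $Z_1=\{S=\emptyset\}$, $Z_2=\{\bot\in S\}$ and $Z_3=\{\bot'\in S\}$. The remaining sets $Z_j$ are listed below. Each set in (S2)–(S5) is the union of the indicated pairs of points, and $z^{(i)}$ denotes $z$ with bit $i$ flipped.

- **(S1)** The single set $\{(z,S):|S|\le1\}$.
- **(S2)** One set for each $\ell\in L\setminus\{\bot\}$, with pairs $(z,S),\,(z,S\cup\{\ell,\bot\})$ for all $z$ and all $S\subseteq L\setminus\{\ell,\bot\}$.
- **(S3)** One set for each $k$, with pairs $(z,\{y_k\}),\,(z,\{\bar y_k\})$ for all $z$.
- **(S4)** One set for each $k$, $i\notin\Delta_k$ and $e\in\{0,1\}$, with pairs $(z,\{y_k\}),\,(z^{(i)},\emptyset)$ for all $z$ with $z_i=e$.
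- **(S5)** One set for each clause $\gamma$, with pairs $(z,S_\gamma\cup\{\bot\}),\,(z,S_\gamma\cup\{\bot'\})$ for all $z$ falsifying every universal literal of $\gamma$.

Up to the order of coordinates, each set in (S2)–(S5) has the form $\{0,1\}^r\times\{\sigma,\tau\}$, and its pairs are the sets $\{w\}\times\{\sigma,\tau\}$. A non-empty intersection of such a set with a box is $W\times R$, with $W$ a subcube and $R\subseteq\{\sigma,\tau\}$. Its hull is the union of the hulls of the sets $\{w\}\times R$, $w\in W$. Each pair is itself such an intersection. For these sets, (A2) is therefore equivalent to the following *pair rule*: if the two points of a pair have the same colour, then so does their whole hull.

**Proposition 6.**

*(a) For each solution $f$, the colouring $\chi_f$ is admissible and gives different colours to $Z_1$ and $Z_2$.*

*(b) Let $\chi$ be a non-constant colouring satisfying (A1) and (A2). If it satisfies (A3) or uses only two colours, then, up to renaming colours, $\chi=\chi_f$ for a unique solution $f$.*

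*Proof.* (a) The anchors have colours $1,0,0$, which gives (A1) and (A3). They are boxes, so (A2) is trivial for them.

For (S1), consider a box $W\times\{S:S_0\subseteq S\subseteq S_1\}$. If $S_0\ne\emptyset$, its intersection with (S1) is itself a box. If $S_0=\emptyset$ and the intersection has a single colour, that colour is $1$. All members of $S_1$ are then true at every $z\in W$, so the whole box has colour $1$.

It remains to check the pair rule.

- In (S2), a common colour must be $0$. Then $S$ has a false member, and so does every superset of $S$.
- In (S3), the two colours always differ.
- In (S4), a common colour must be $1$. Then $f_k(z^{(i)})=f_k(z)=1$, so the hull $\{z,z^{(i)}\}\times\{\emptyset,\{y_k\}\}$ has colour $1$.
- In (S5), some existential literal of $\gamma$ is true. So $S_\gamma$ has a false member and the hull has colour $0$.

(b) The anchors $Z_2$ and $Z_3$ intersect, so they share a colour, which we name $0$. We first observe that
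$$\chi(z,S)=0\ \text{ and }\ S\subseteq S'\quad\Longrightarrow\quad\chi(z,S')=0. \tag{2}$$
It suffices to treat $S'=S\cup\{\ell\}$ with $\ell\notin S$. If $\bot\in S'$, then $(z,S')\in Z_2$. Otherwise, apply the pair rule to (S2).

If $Z_1$ had colour $0$, then (2) would make $\chi$ constant. So $Z_1$ has another colour, which we name $1$. Under either hypothesis there is no third colour.

Say that $\ell\in L$ *holds at $z$* if $\chi(z,\{\ell\})=1$. Applying (A2) to (S1) and the box $\{z\}\times2^S$ gives
$$\text{every member of $S$ holds at $z$}\quad\Longrightarrow\quad\chi(z,S)=1. \tag{3}$$

Suppose that $z$ falsifies the universal literals of a clause $\gamma$. Both points of the corresponding pair in (S5) have colour $0$, so $\chi(z,S_\gamma)=0$. By (3), some member of $S_\gamma$ does not hold at $z$.

Applied to $\gamma=y_k\vee\bar y_k$, this shows that $y_k$ and $\bar y_k$ never both hold. They cannot both fail either, because the hull of the pair in (S3) contains $(z,\emptyset)$. Hence the literals holding at $z$ are those made true by the assignment $f_k(z)=\chi(z,\{y_k\})$. By the previous paragraph, $(z,f(z))$ satisfies every clause.

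By (S4), $f_k(z)=1$ implies $f_k(z^{(i)})=1$ for all $z$ and all $i\notin\Delta_k$. So $f_k$ depends only on the coordinates in $\Delta_k$, and $f$ is a solution. Finally, (2) and (3) give $\chi=\chi_f$. The solution is unique because $f_k(z)=1$ exactly when $(z,\{y_k\})$ has the colour of $Z_1$. ∎

### 5.3 Writing down the constraints

**Theorem 2.** *Let $\Pi$ have a crossing. From a DQBF $\Phi$ one can construct, in polynomial time, constraints of arity at most three with the following properties.*

- *The unprotected features are boolean.*
- *There are three groups, with values in $\Pi$ and at least two instances each.*
- *Every non-constant universally fair classifier uses exactly two classes.*
- *Up to the names of the classes, these classifiers are in bijection with the solutions of $\Phi$.*

*Proof.* Apply Section 5.1 to the sets of Section 5.2. The last two properties follow from Propositions 5 and 6, so it remains to describe $X$ by constraints.

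There are polynomially many sets $Z_j$, and each is defined by a 2-CNF of polynomial size. The anchors need only unit clauses, and (S1) is an at-most-one condition. A set $\{0,1\}^r\times\{\sigma,\tau\}$ needs unit clauses and equivalences between literals.

Let $\hat p$ and $\hat q$ be the truth values of $x_p=\mu_p$ and $x_q=\mu_q$. Write $b_j^e$ and $b_{1,2}^e$ for $b_{\{j\}}^e$ and $b_{\{1,2\}}^e$. We impose:

1. $x_{\mathcal P}\in\{\alpha,\mu,\beta\}$;
2. $a_i^0+a_i^1=\hat p$ and $b_J^0+b_J^1=\hat q$, for all $i$ and $J$;
3. $\neg b_j^1\vee\neg b_{j'}^1$ for all $j\ne j'$, and $b_{1,2}^1=b_1^1+b_2^1$;
4. $\neg b_j^1\vee\neg a_i^e\vee\neg a_{i'}^{e'}$, whenever a clause defining $Z_j$ forbids $u_i=e\wedge u_{i'}=e'$ (the two conditions coincide for a unit clause);
5. $\hat p\vee b_{1,2}^1\vee b_3^1$.

The pair $(x_p,x_q)$ distinguishes $\alpha$, $\mu$ and $\beta$. So item 1 splits into constraints on $p$, $q$ and at most one further feature, and all arities are at most three.

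When $x_{\mathcal P}=\alpha$, the solutions are the pairs $(u,*)$. When $x_{\mathcal P}=\mu$, items 2 and 3 encode a pair $(u,j)$ with $0\le j\le t$, and item 4 says that $u\in Z_j$. When $x_{\mathcal P}=\beta$, item 4 holds automatically and item 5 says that $j\in\{1,2,3\}$. The constraints thus define exactly $X$. ∎

## 6 Computational Complexity of the Existence Problem

Fix the protected features, a non-empty set $\Pi$ of assignments to them, and a set $\mathcal K$ of at least two classes. An input of $\mathrm{FAIR}(\Pi)$ consists of boolean unprotected features and constraints under which $x_{\mathcal P}\in\Pi$. The question is whether there is a non-constant universally fair classifier.

### 6.1 The dichotomy

**Theorem 3.**

1. *If $\Pi$ is nested, then $\mathrm{FAIR}(\Pi)$ is in $\mathrm P^{\mathrm{NP}}$. The answer is yes whenever every group has at least two instances. Whenever the answer is yes, some conjunction of unprotected literals is a witness.*
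2. *Otherwise $\mathrm{FAIR}(\Pi)$ is NEXP-complete, even if all constraints have arity at most three and every group has at least two instances.*

*Proof.* Subsets of a nested set are nested, so Section 4 applies in case 1. Either some feature is usable, or Theorem 1 applies after exchanging values, or all unprotected features are constant. In the last case the answer is no and every group is a singleton. The complexity bound follows from Proposition 4, since extension queries are in NP.

In case 2, hardness follows from Theorem 2. For membership, guess the table of $\kappa$ and check Definition 1 over all instances and all sets of features. This takes exponential time. ∎

Since $\mathrm{NP}\ne\mathrm{NEXP}$ [1], the crossing case has no polynomial-time many-one reduction to SAT. It has none to QBF unless $\mathrm{NEXP}=\mathrm{PSPACE}$, although QBF suffices for testing a given classifier [4]. The next result shows that the fair classifier itself can be out of reach.

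**Corollary 1.** *For every language $\Lambda\in\mathrm{EXP}$ there are 3-CNF constraints $\mathcal C_n$ with two protected features, computable in time polynomial in $n$, such that:*

- *up to the names of the classes, $\mathcal C_n$ has exactly one non-constant universally fair classifier $\kappa_n$;*
- *for a polynomial-time map $w\mapsto x^w$ from $\{0,1\}^n$ to $\mathbb F[\mathcal C_n]$, we have $\kappa_n(x^w)=1$ iff $w\in\Lambda$.*

*Proof.* We use the standard tableau encoding. Take a deterministic one-tape machine for $\Lambda$ and a polynomially bounded $s=s(n)$. We may assume that the machine runs on a cyclic tape of $2^s$ cells and shows its answer in cell $0$ at time $2^s-1$. Let $g(w,\theta,h)$ encode, in a constant number of bits, the content of cell $h$ at time $\theta$ on input $w$, including the state if the head is there.

Use four blocks $z^1,\dots,z^4$ of universal variables, each encoding a triple $(w,\theta,h)$. Use four blocks $y^1,\dots,y^4$ of existential variables, with $y^k$ depending only on $z^k$. The matrix states that:

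- $z^k=z^l$ implies $y^k=y^l$;
- if $z^1$ has time $0$, then $y^1$ is the initial content of its cell;
- if $z^2,z^3,z^4$ are the three cells preceding $z^1$ in the same tableau, then $y^1$ follows from $y^2,y^3,y^4$ by the transition rule.

The first condition makes the four functions equal. The other two force them to equal $g$, by induction on time. Tseitin variables are uniquely determined, so the resulting DQBF has exactly one solution.

Apply Theorem 2 with $\Pi=\{10,11,01\}$. Take $x^w=((z,\{y\}),*)$, where $z^1=(w,2^s-1,0)$, the other blocks are zero, and $y$ is the bit of $y^1$ that signals acceptance. ∎

For an EXP-complete $\Lambda$, the time hierarchy theorem shows that no polynomial-time algorithm evaluates the classifiers $\kappa_n$. They have no polynomial-size circuits unless $\mathrm{EXP}\subseteq\mathrm{P/poly}$.

### 6.2 The role of the hypotheses

When all features are boolean, arity three cannot be lowered to two.

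**Proposition 7.** *Suppose that all features are boolean and all constraints have arity at most two. A non-constant universally fair classifier exists iff some non-constant unprotected feature is equivalent on $X$ to no protected literal. This can be tested in polynomial time.*

*Proof.* For a 2-CNF, a set of literals is consistent with the constraints as soon as each of its subsets of size at most two is [8].

Let $\ell$ be a literal of a non-constant unprotected feature, and suppose that its coverage $E=A\cap Q$ is tainted. The literals defining $A$ and $Q$ are consistent, as is $\neg\ell$, but together they are not. So one of these literals implies $\ell$, and its coverage is exactly $E$. Since $A\ne E$, this literal is protected. Hence a feature as in the statement is usable.

If there is no such feature, every region is protected. Every proper region is then tainted (take $A=X$), so only constant classifiers are universally fair. The condition is tested by 2-SAT calls. ∎

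Part 1 of Theorem 3 needs the unprotected features to be boolean.

**Proposition 8.** *With two classes, a single boolean protected feature and unprotected features of domain size three, the existence of a non-constant universally fair classifier is NEXP-complete.*

*Proof.* Keep the set $X$ of Theorem 2. Replace the protected features by the indicator $r$ of $X_\mu$, and change every unprotected value $1$ to $2$ on $X_\mu$. Polynomial-size constraints still define $X$: the old unprotected values record which features are non-zero, and they determine the old protected values.

The sets $O_I$ are unchanged. The space is still normal, because
$$\{a_i^e=2\}=\{a_i^{1-e}=0\}\cap X_\mu,\qquad\{a_i^e=1\}=[\{u:u_i=e\},\emptyset],$$
and symmetrically for the features $b_J^e$.

The proof of Proposition 5 used the protected region $X_\alpha\cup X_\mu$ only to derive (A3). Everything else needs only that $X$ is normal, that $X_\mu$ is protected, and that protected regions are unions of $X_\alpha,X_\mu,X_\beta$. These facts still hold. With two classes, Proposition 6(b) does not need (A3), so the reduction remains correct. Membership is as in Theorem 3. ∎

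The same boundary appears when the feasible instances are the rows of a dataset, as in the sample-based explanations of [3].

**Proposition 9.** *If $X$ is given as an explicit list, then $\mathrm{FAIR}(\Pi)$ is in P for nested $\Pi$ and is NP-hard otherwise.*

*Proof.* Extension queries can be answered by scanning the list, so Proposition 4 gives the first claim.

For the second, view a 3-CNF formula as a DQBF with $n=0$. In Section 5.2, omit (S2) and restrict $U$ and the anchors to $|S|\le4$. The space $X$ now has polynomial size. The anchors are still boxes, and all other sets $Z_j$ lie in the restricted $U$. So a satisfying assignment $f$ still gives an admissible colouring $\chi_f$.

Conversely, the proof of Proposition 6(b) used (2) only twice. The first use showed that $Z_1$ and $Z_2$ have different colours, which also follows from (A3) and non-constancy. The second gave $\chi=\chi_f$, which is not needed to obtain a satisfying assignment. Proposition 5 completes the reduction. ∎

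## 7 Discussion

The boundary in Theorem 3 depends on how protected information is encoded. Suppose that the unprotected features are boolean and every group has at least two instances. If a three-valued protected attribute is stored as one feature, a non-constant universally fair classifier always exists. If the same attribute is one-hot encoded, existence is NEXP-complete. The one-hot encoding lets an explanation say that a person is *not* in a given group, and such statements cross.

Non-constancy is a very weak requirement, which strengthens the lower bound. In Theorem 2, every non-constant universally fair classifier separates $(*,1)$ from $(*,2)$. So it is already NEXP-hard to decide whether two labelled examples can be fitted by a universally fair classifier.

For the same reason, the positive result promises nothing about accuracy, and it does not exclude proxies. If the unprotected features are a one-hot copy of a four-valued protected feature, the disjunction of two of them is universally fair, although it depends only on the group.

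We leave open whether the $\mathrm P^{\mathrm{NP}}$ bound is tight, the exact complexity for explicit lists with a crossing, and the extension of Proposition 8 to more than two classes.

## 8 Conclusion

We asked whether given constraints allow any non-constant universally fair classifier. For boolean unprotected features, the difficulty of this question is governed by whether protected groups can cross. If they cannot, a SAT solver finds such a classifier whenever one exists, and it can be taken to be a single conjunction. If they can, three groups and ternary constraints make existence NEXP-complete, and the only fair choice may be a classifier that cannot be evaluated in polynomial time.
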